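# Rigidity of Weight-Tied Neural Operators for Nonlinear Parabolic Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight-tied neural operators can approximate the solution operator of $\partial_tu-\Delta u=F(u)$ by imitating Picard's iteration. We ask whether they have any other way of doing so. We consider a contractive layer $v\mapsto Au_0+b+Kf(v)$ with otherwise arbitrary weights, and assume only that its output has error at most $\epsilon$. Up to a scaling and a spectral shift, $f$ must be within $O(\epsilon^\theta)$ of $F$. Moreover, $K$ must converge to the Duhamel operator if the boundary condition is of Neumann or periodic type, or if $F$ behaves like a non-polynomial power near zero. The hidden states are then close to Picard iterates, and the same weights solve the equation with a source term. For power nonlinearities on the torus, the worst-case distance to a Picard map is $O(\epsilon^\theta)$ if $F$ is not a polynomial, and has exact order $1/\log(1/\epsilon)$ if it is. Finally, for $F\in C^2$ on tori of dimension at least two, accurate layers with arbitrarily many features are close to preconditioned Picard maps.

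## 1 Introduction

Neural operators are trained to reproduce maps between function spaces, most often solution operators of partial differential equations (PDEs). Their efficiency is usually explained by emulation: one chooses a classical algorithm and writes down weights that carry it out. Such an argument produces one accurate network. It gives no information about the others, and a loss function that sees only the output cannot tell them apart.

Furuya, Taniguchi and Okuda [1] gave an emulation argument for nonlinear parabolic equations. Their network repeats a single layer
$$v\mapsto Au_0+Kf(v),$$
where $A$ approximates the semigroup, $K$ the Duhamel integral, and $f$ the nonlinearity. Each repetition is a step of Picard's iteration. This paper studies the converse question: *if a network of this form is accurate, must it be performing Picard's iteration?*

There are reasons to expect a negative answer. The kernel of $K$ is a free function of two space-time points, and nothing requires it to be causal or invariant under time translations. Accuracy tests it only on the functions $f(u)$, where $u$ is an unforced solution, and $f$ is unknown too. For the linear heat equation, accuracy indeed places no restriction on $K$. We show that the nonlinearity removes this freedom.

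### 1.1 Related works

Weight-tied networks and their fixed points are the subject of deep equilibrium models [2], which were adapted to neural operators in [3]. The construction of [1] has been extended to reaction-diffusion systems [4] and to nonlinearities involving the gradient [5]. The latter paper also proves lower bounds on the number of parameters. Generalization bounds are obtained in [6] for a hypothesis class that consists of Picard iterations by definition. In these works on parabolic equations, the Picard structure is constructed or assumed.

The closest identifiability result that we know is that of Li and Li [7]. In their exponential–Nemytskii model, the one-step maps at two step sizes determine the linear and nonlinear components. Inverse problems for semilinear parabolic equations likewise recover coefficients or nonlinearities within a prescribed form of equation [8, 9]. Parabolic Green functions can also be learned from responses to source terms [10]. In our problem the competing model need not come from an evolution equation, no source terms are available, and the agreement is only approximate. To our knowledge, no converse of the emulation theorems above has been proved.

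Several of our tools are borrowed. Extracting information from products of linearized solutions is the method of higher-order linearization [11]. Our treatment of non-polynomial powers follows the idea of the Plotkin–Rudin equimeasurability theorem [12]. That analytic smoothing causes logarithmic instability is familiar from [13].

### 1.2 Our results and contributions

Theorem 1 identifies the weights of every accurate contractive layer of the above form, up to two scalar parameters. Its estimates do not depend on the rank, on the basis functions, or on the size of the network $f$. Corollary 1 shows that the network then solves forced equations, although its accuracy was assumed only for unforced ones.

Theorem 2 determines how stable the identification is. Among power nonlinearities on the torus, it is Hölder stable exactly for the non-polynomial ones. Theorem 3 allows arbitrarily many features in the layer and shows that the only new freedom is a linear preconditioner.

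### 1.3 Notation

- We write $Q=(0,T)\times D$ and $X=L^r(0,T;L^s(D))$ with $1<r,s<\infty$. The symbol $\|\cdot\|$ denotes the norm of $X$, or the norm of an operator with values in $X$.
- $B_R$ is the closed ball of radius $R$ in $L^\infty(D)$, and $\Psi^{[j]}$ is the $j$-fold composition of a map $\Psi$.
- With $q=\max\{2,r,s\}$, Hölder's inequality gives
$$\|h\|\le C\|h\|_{L^2(Q)}^{2/q}\|h\|_{L^\infty(Q)}^{1-2/q}.\tag{1}$$
- The positive constants $C,c,\theta$ may change from line to line. They depend only on $r,s$ and on the data $D,\mathcal L,F,R,T,\delta$ fixed in Section 2.

## 2 Picard maps for nonlinear parabolic equations

We study
$$\partial_tu+\mathcal Lu=F(u)\ \text{ in }Q,\qquad u(0)=u_0.\tag{P}$$

**Assumption 1.** The operator $\mathcal L=-\Delta$ is one of the following:

- the Dirichlet Laplacian on a bounded domain $D\subset\mathbb R^d$;
- the Neumann Laplacian, or the Robin Laplacian with a bounded nonnegative coefficient, on a bounded Lipschitz domain;
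- the Laplacian on $D=\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$.

**Assumption 2.** The function $F\in C^1(\mathbb R)$ satisfies $F(0)=0$ and
$$|F(z_1)-F(z_2)|\le C_F\max_i|z_i|^{p-1}|z_1-z_2|$$
for some $p>1$. It does not vanish identically on any neighborhood of $0$.

Except for its last sentence, Assumption 2 is the hypothesis on $F$ in [1]. Both assumptions are in force throughout.

We use the following standard facts. The operator $\mathcal L$ has an orthonormal basis of bounded eigenfunctions $e_j$, with eigenvalues $\kappa_j\ge0$. The semigroup $S(t)=e^{-t\mathcal L}$ is contractive on every Lebesgue space, maps $L^2$ to $L^\infty$ for $t>0$, and satisfies $S(t)1>0$ in $D$. The spectral theorem and the inequality $y^{1-\beta}-y\le\beta$ for $y,\beta\in[0,1]$ give
$$\|S(t-\tau)-S(t)\|_{L^2\to L^2}\le\tau/t,\qquad0\le\tau\le t.\tag{2}$$

Define
$$(Su_0)(t)=S(t)u_0,\qquad(\mathcal Gh)(t)=\int_0^tS(t-\tau)h(\tau)\,d\tau,\qquad\Phi_{u_0}[v]=Su_0+\mathcal GF(v).$$
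The operator $\mathcal G$ is injective and has norm at most $T$ on $X$ and on $L^\infty(Q)$. We fix $R>0$, $\delta\in(0,1)$ and $T\in(0,1]$ such that
$$TC_F(2R)^{p-1}\le\delta/2.\tag{3}$$
For $u_0\in B_R$, Banach's theorem gives the solution $u=\Gamma^+(u_0)$ of (P) as a fixed point of $\Phi_{u_0}$, and $|u|\le2\|u_0\|_{L^\infty}$. By interior Hölder estimates for the heat equation, for each $M$,
$$\{Su_0+\mathcal Gh:\ |u_0|\le M,\ |h|\le M\}\ \text{ is relatively compact in }X.\tag{4}$$

The Picard map of (P) is not unique, because $\lambda u$ can be added to both sides. Let $S_\lambda,\mathcal G_\lambda$ be defined as above with $\mathcal L+\lambda$ in place of $\mathcal L$. Put
$$F_\lambda(z)=F(z)+\lambda z,\qquad\Phi^\lambda_{u_0}[v]=S_\lambda u_0+\mathcal G_\lambda F_\lambda(v).$$
Duhamel's formula shows that $P_\lambda:=I-\lambda\mathcal G_\lambda$ is the inverse of $I+\lambda\mathcal G$, and that
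$$S_\lambda=P_\lambda S,\qquad\mathcal G_\lambda=P_\lambda\mathcal G,\qquad v-\Phi^\lambda_{u_0}[v]=P_\lambda\big(v-\Phi_{u_0}[v]\big).\tag{5}$$
All the maps $\Phi^\lambda_{u_0}$ therefore have the same fixed points.

## 3 Weight-tied neural operators

The network of [1, Section 4] passes two channels from one repetition to the next. One holds the current iterate, and the other holds a fixed linear function of $u_0$. We keep this structure, leave the weights free, and allow several features.

**Definition 1 (Weight-tied layer).** A *layer with $m$ features* is a map
$$\Psi_{u_0}[v]=Au_0+b+\sum_{j=1}^mK_jf_j(v).$$
Here $A:L^\infty(D)\to X$ and $K_j:X\to X$ are linear, $b\in X$, the functions $f_j:\mathbb R\to\mathbb R$ are $1$-Lipschitz with $f_j(0)=0$, and $\sum_j\|K_j\|\le\delta$. Its *output* is the fixed point $\Gamma(u_0)=\lim_{J\to\infty}\Psi_{u_0}^{[J]}[0]$. We write $\Psi\in\mathcal W_m(\epsilon)$ if
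$$\sup_{u_0\in B_R}\|\Gamma(u_0)-\Gamma^+(u_0)\|\le\epsilon.$$
For $m=1$ we omit the index $j$.

Any map of this form with $\sum_j\|K_j\|\operatorname{Lip}f_j\le\delta$ can be normalized as in the definition. The $K_j$ may be local weights, finite-rank integral operators in any basis, or sums of these. The $f_j$ may be ReLU networks of any size.

Let $\Psi\in\mathcal W_m(\epsilon)$ with $\epsilon\le1$, and let $u=\Gamma^+(u_0)$ with $u_0\in B_R$. Contractivity gives $\|u-\Psi_{u_0}[u]\|\le2\epsilon$. Taking $u_0=0$ shows that $\|b\|\le2\epsilon$. Hence
$$\Big\|u-Au_0-\sum_jK_jf_j(u)\Big\|\le4\epsilon,\tag{6}$$
$$(1-\delta)\|u\|-4\epsilon\le\|Au_0\|\le2\|u\|+4\epsilon.\tag{7}$$
In particular $\|A\|\le C$. Conversely, a layer with $\|u-\Psi_{u_0}[u]\|\le(1-\delta)\epsilon$ for all $u_0\in B_R$ belongs to $\mathcal W_m(\epsilon)$.

**Remark 1.** Finite depth is covered. Since $\|\Gamma(u_0)-\Psi_{u_0}^{[J]}[0]\|\le\delta^J\|\Gamma(u_0)\|$, a layer whose $J$-th iterate has error at most $\epsilon\le1$ belongs to $\mathcal W_m(\epsilon+C\delta^J)$.

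**Remark 2.** For every $\epsilon>0$, the class $\mathcal W_1(\epsilon)$ contains finite-rank ReLU layers. Let $\Pi$ be the averaging operator of a fine product partition of $Q$. Take $A=\Pi S$, $K=\Pi\mathcal G$, and a piecewise linear interpolant of $F$ on $[-2R,2R]$, extended by constants. Contractivity follows from (3), and accuracy from (4).

## 4 Rigidity theorems

The identification of the kernel uses one more hypothesis.

**Assumption 3.** At least one of the following holds.

(a) The boundary condition is of Neumann or periodic type.

(b) $F(z)=F_0(z)+o(|z|^p)$ as $z\to0$, where $F_0(z)=c_+z_+^p+c_-z_-^p$ is not a polynomial.

### 4.1 Main result

**Theorem 1.** *Let $\epsilon>0$ be sufficiently small. For every $\Psi\in\mathcal W_1(\epsilon)$ there are real numbers $\alpha,\lambda$, with $c\le|\alpha|\le C$ and $|\lambda|\le C$, such that the following hold.*

*(i) The pointwise function satisfies*
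$$\sup_{|z|\le R}|f(z)-\alpha F_\lambda(z)|\le C\epsilon^{1/(24q)}.$$

*(ii) Under Assumption 3, for every compact set $\mathcal V\subset X$,*
$$\|A-S_\lambda\|+\sup_{h\in\mathcal V}\|\alpha Kh-\mathcal G_\lambda h\|\le\omega(\epsilon).$$
*Here $\omega$ depends on $\mathcal V$ but not on $\Psi$, and $\omega(\epsilon)\to0$ as $\epsilon\to0$.*

*Sketch of proof (see Appendices A and B for the full proof).* We add an oscillation of frequency $n$ to data that are locally equal to a constant $a$. The oscillation dies out in time $n^{-2}$. Through $F$, it leaves behind a change of order $n^{-2}F''(a)$. The linear map $A$ cannot produce this change, so $Kf$ must. Hence $f''$ is proportional to $F''$, which gives (i) after regularization.

Once $f$ is known, the error in $K$ nearly annihilates $F(u)$ for every solution $u$. We prove that these functions span a dense subspace of $X$. ∎

**Remark 3.** The theorem fails for $F=0$. With $f(z)=z$, $b=0$ and $A=(I-K)S$, every $K$ of norm at most $\delta$ gives the exact solution operator.

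Theorem 1 describes the network on inputs for which no accuracy was assumed.

**Corollary 1.** *Suppose Assumption 3 holds, and let $\mathcal V\subset X$ be compact. There is a function $\omega(\epsilon)\to0$ such that the following hold for all $\Psi\in\mathcal W_1(\epsilon)$ and $u_0\in B_R$.*

*(i) Let $u^{(j)}=(\Phi^\lambda_{u_0})^{[j]}[0]$. If $|u^{(j)}|\le R$ for $j<J$, then*
$$\|\Psi_{u_0}^{[J]}[0]-u^{(J)}\|\le\omega(\epsilon).$$

*(ii) Let $h\in\mathcal V$, and let $u_h$ be a mild solution of $\partial_tu+\mathcal Lu=F(u)+h$, $u(0)=u_0$, with $|u_h|\le R$. Then the fixed point of $v\mapsto\Psi_{u_0}[v]+\alpha Kh$ is within $\omega(\epsilon)$ of $u_h$ in $X$.*

**Remark 4.** The factor $\alpha$ in (ii) can be read from the weights without knowing the equation. Since $\mathcal G_\lambda S_\lambda1=tS_\lambda1$, Theorem 1 gives
$$\alpha=\frac{\int_Qt\,A1}{\int_QKA1}+o(1).$$

### 4.2 Rate of rigidity

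Let $\mathcal V_0$ be the set of functions on $Q$ with $|v|\le R$, $|\partial_tv|\le1$ and $|\nabla_x^2v|\le1$. The largest distance from an accurate layer to the family of Picard maps is
$$\Omega(\epsilon)=\sup_{\Psi\in\mathcal W_1(\epsilon)}\ \inf_{\lambda\in\mathbb R}\ \sup_{u_0\in B_R,\ v\in\mathcal V_0}\big\|\Psi_{u_0}[v]-\Phi^\lambda_{u_0}[v]\big\|.$$

**Theorem 2.** *Let $D=\mathbb T^d$, let $F(z)=\pm|z|^{p-1}z$ or $\pm|z|^p$, and let $\epsilon$ be sufficiently small.*

*(i) If $F$ is not a polynomial, then $\Omega(\epsilon)\le C\epsilon^\theta$.*

*(ii) If $F$ is a polynomial, then*
$$\frac c{\log(1/\epsilon)}\le\Omega(\epsilon)\le\frac C{\log(1/\epsilon)}.$$
*The lower bound remains valid for finite-rank ReLU layers.*

Thus, for $F(u)=-u^3$, a layer can have output error $e^{-n}$ while staying at distance of order $1/n$ from every Picard map. For $F(u)=-|u|u$ this is impossible. The proof is in Appendix C.

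### 4.3 Layers with many features

With two features there are more exact layers. For any linear operator $P$ close to the identity, the preconditioned map $v\mapsto v-P(v-\Phi_{u_0}[v])$ is one, after $F$ is truncated outside $[-2R,2R]$. The next theorem shows that further features add nothing to this family.

**Theorem 3.** *Let $D=\mathbb T^d$ with $d\ge2$, and let $F\in C^2(\mathbb R)$. Let $\mathcal V\subset X$ be a compact set of functions with $|v|\le R/2$. For every $m$ and every $\Psi\in\mathcal W_m(\epsilon)$ there is a linear operator $P$ on $X$, with $\|P\|+\|P^{-1}\|\le C$, such that*
$$\sup_{u_0\in B_R,\ v\in\mathcal V}\big\|v-\Psi_{u_0}[v]-P\big(v-\Phi_{u_0}[v]\big)\big\|\le\omega(\epsilon).$$
*Here $\omega(\epsilon)\to0$ as $\epsilon\to0$, and $\omega$ is independent of $m$ and $\Psi$.*

The proof, in Appendix D, gives $P$ explicitly.

## 5 Discussion

In the settings above, the correspondence between layers and Picard steps proposed in [1] is a consequence of accuracy. Causality, invariance under time translations and positivity of the kernel $\alpha K$ all appear in the limit without being imposed.

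Our results assume a contractive layer and a scalar hidden state. They do not apply to networks that carry additional evolving channels between repetitions. We also leave open Theorem 1 (ii) outside Assumption 3, for example for $F(u)=\pm u^3$ with the Dirichlet condition. Part (i) holds there, and the only missing step is the density statement of Proposition 1 below. We have not tried to optimize the Hölder exponents.

# Appendix

## A Proof of Theorem 1 (i)

**Step 1. An initial layer.** Fix $\chi,\chi_0\in C_c^\infty(D)$ with values in $[0,1]$, such that $\chi\not\equiv0$ and $\chi_0=1$ on $\operatorname{supp}\chi$. For $n\in\mathbb N$ put
$$v_n=\operatorname{Re}\Big[e^{inx_1-n^2t}\sum_{j=0}^3\frac{t^j}{j!}(2in\partial_1+\Delta)^j\chi\Big].$$
Direct computation gives
$$|v_n|\le Ce^{-n^2t/2},\qquad|v_n-e^{-n^2t}\chi\cos nx_1|\le Cn^{-1}e^{-n^2t/2},\tag{8}$$
and $|(\partial_t-\Delta)v_n|\le Cn^4t^3e^{-n^2t}$. By Duhamel's formula, $|v_n-Sv_n(0)|\le Cn^{-4}$.

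For a function $k$ on $\mathbb R$, write
$$N_k(a,\eta)=k(a+\eta v_n)-k(a).$$
Also write $\mathcal Ih=\int_0^Th(t,\cdot)\,dt$.

**Lemma 1.** *There is a constant $C_0$ such that, whenever $|a|+C_0|\eta|\le R$,*
$$\big\|KN_f(a,\eta)-A\mathcal IN_F(a,\eta)-\eta\big(v_n-Av_n(0)\big)\big\|\le C\big(\epsilon+n^{-2-1/q}\big).$$

*Proof.* Let $g=N_F(a,\eta)$, so that $|g|\le C|\eta|e^{-n^2t/2}$. Consider
$$\bar u=\Gamma^+(a\chi_0),\qquad u=\Gamma^+\big(a\chi_0+\eta v_n(0)-\mathcal Ig\big).$$
For large $C_0$, both data belong to $B_R$, and $|\bar u+\eta v_n|\le2R$.

Since $S(t)\chi_0-\chi_0=\int_0^tS(\tau)\Delta\chi_0\,d\tau$, we have $|\bar u-a|\le Ct$ on $\operatorname{supp}\chi$. Outside this set $v_n$ vanishes. For $k=f$ or $k=F$, Lipschitz continuity therefore gives
$$|k(\bar u+\eta v_n)-k(\bar u)-N_k(a,\eta)|\le C\min\{t,e^{-n^2t/2}\}\le Ct^{1-\frac1{2q}}e^{-\frac{n^2t}{4q}}.\tag{9}$$
The right side has norm $O(n^{-3})$ in $L^1(0,T)$ and $O(n^{-2-1/q})$ in $X$.

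Consequently $e=u-\bar u-\eta v_n$ satisfies
$$e=(\mathcal Gg-S\mathcal Ig)+\mathcal G\big[F(u)-F(\bar u+\eta v_n)\big]+O(n^{-3}),$$
with a uniform remainder. By (3), the second term has norm at most $\|e\|/2$. The first term is $O(n^{-2})$ uniformly. By (2), its $L^2(D)$ norm at time $t$ is at most
$$C\int_0^T\min\{1,\tau/t\}e^{-n^2\tau/2}\,d\tau\le C\min\{n^{-2},n^{-4}t^{-1}\},$$
so its $L^2(Q)$ norm is $O(n^{-3})$. Now (1) gives $\|e\|\le Cn^{-2-2/q}$.

Together with (9), this shows that $u-\bar u=\eta v_n$ and $f(u)-f(\bar u)=N_f(a,\eta)$, up to errors $O(n^{-2-1/q})$ in $X$. Subtracting (6) for $\bar u$ from (6) for $u$ proves the lemma. ∎

**Step 2. Comparison of second derivatives.** Put
$$n=\lfloor\epsilon^{-1/3}\rfloor,\qquad\rho=n^{-1/(8q)},\qquad\eta=\rho^2,\qquad M=\lceil24q\rceil.$$
Let $f^\rho,F^\rho$ be the mollifications of $f,F$ with a standard kernel supported in $[-\rho,\rho]$. We average the estimate of Lemma 1 in $a$. For small $\epsilon$, this gives the same estimate for $f^\rho,F^\rho$ at the points $(a,j\eta)$ with $|a|\le R-2\rho$ and $1\le j<M$.

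By solving a Vandermonde system, choose $c_1,\dots,c_{M-1}$ such that $\sum_jc_jj^i$ equals $2$ for $i=2$ and $0$ for the other $i\in\{1,\dots,M-1\}$. Taylor's formula gives, for $k=f^\rho$ or $F^\rho$,
$$\sum_jc_jN_k(a,j\eta)=\eta^2k''(a)v_n^2+O\big((\eta/\rho)^M\big).$$
The remainder is uniformly $O(n^{-3})$. The term of Lemma 1 that is linear in $\eta$ cancels in this combination. Multiplying by $n^2\eta^{-2}$, we obtain
$$\big\|(f^\rho)''(a)\,n^2K(v_n^2)-(F^\rho)''(a)\,Aw_n\big\|\le C\rho^4,\qquad w_n:=n^2\mathcal I(v_n^2).\tag{10}$$

By (8), $w_n=\frac12\chi^2\cos^2nx_1+O(1/n)$. Thus $w_n$ is bounded and converges weakly to $\chi^2/4$. By (4), $Sw_n\to S\chi^2/4\ne0$ in $X$. We also have $\|\Gamma^+(u_0)\|\ge\|Su_0\|/2$ by (3). Applying (7) to a fixed small multiple of $w_n$ now shows that $\|Aw_n\|\ge c$ for small $\epsilon$.

Apply to (10) a functional of norm one that attains the norm of $Aw_n$. We find a real number $\beta$, independent of $a$, such that
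$$|(F^\rho)''(a)-\beta(f^\rho)''(a)|\le C\rho^4,\qquad|a|\le R-2\rho.$$
Set $(\beta_0,\beta_1)=(1,\beta)/\max\{1,|\beta|\}$. We integrate twice and use Lipschitz continuity together with $f(0)=F(0)=0$. For some $|\beta_2|\le C$, this yields
$$|\beta_0F(z)-\beta_1f(z)-\beta_2z|\le C\rho,\qquad|z|\le R.$$

**Final step. Nondegeneracy.** By Assumption 2, $F$ is not affine on any neighborhood of $0$. Since either $\beta_0=1$ or $|\beta_1|=1$, the last estimate forces $|\beta_1|\ge c$. Hence there are $|\alpha|,|\gamma|\le C$ such that
$$|f(z)-\alpha F(z)-\gamma z|\le C\rho,\qquad|z|\le R.\tag{11}$$

It remains to bound $|\alpha|$ from below. Put $\gamma'=f(R)/R\in[-1,1]$. By (11), $|f(z)-\gamma'z|\le C(|\alpha|+\rho)$ on $[-R,R]$. By (6), $\Gamma^+$ is then within $C(|\alpha|+\rho)$ of the linear map $(I-\gamma'K)^{-1}A$ on $B_{R/2}$.

Choose $a,a'\in[-R/2,R/2]$ with $F(a)+F(a')\ne2F(\frac{a+a'}2)$. The fixed function
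$$\Gamma^+(a\chi_0)+\Gamma^+(a'\chi_0)-2\Gamma^+\big(\tfrac{a+a'}2\chi_0\big)$$
has norm at most $C(|\alpha|+\rho)$. It is not zero, because it equals $\mathcal Gh$ for a function $h$ that does not vanish on $\operatorname{supp}\chi$ for small $t$. Thus $|\alpha|\ge c$ for small $\epsilon$. Taking $\lambda=\gamma/\alpha$ in (11) completes the proof. ∎

## B Proofs of Theorem 1 (ii) and Corollary 1

**Step 1. Reduction to a density statement.** With $\alpha,\lambda$ as above, define
$$E=(\alpha K-\mathcal G_\lambda)(I+\lambda\mathcal G).$$
Then $\|E\|\le C$ and $\alpha K-\mathcal G_\lambda=EP_\lambda$.

**Lemma 2.** *We have*
$$\sup_{u_0\in B_{R/2}}\|EF(\Gamma^+(u_0))\|\le C\epsilon^\theta,\qquad\|A-S_\lambda+\lambda ES_\lambda\|\le C\epsilon^\theta.$$

*Proof.* Let $u_0\in B_{R/2}$ and $u=\Gamma^+(u_0)$, so that $|u|\le R$. By (5),
$$u=S_\lambda u_0+\mathcal G_\lambda F_\lambda(u),\qquad P_\lambda F_\lambda(u)=F(u)+\lambda S_\lambda u_0.$$
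Put $A'=A-S_\lambda+\lambda ES_\lambda$ and $\sigma=\epsilon^{1/(24q)}$. Comparing with (6) and using Theorem 1 (i), we get
$$\|EF(u)+A'u_0\|\le C\sigma.$$
Since $\|F(u)\|\le C\|u_0\|_{L^\infty}^p$, data of norm $\sigma^{1/p}$ give $\|A'\|\le C\sigma^{1-1/p}$. Both estimates follow. ∎

**Step 2. Density.** The next lemma builds an exponential from translates of a non-polynomial power.

**Lemma 3.** *Let $F_0$ be as in Assumption 3 (b). There are a Schwartz function $\vartheta$ and a number $c_0\ne0$ such that, for $L\ge1$, the function*
$$H_L(z)=\int_{\mathbb R}F_0(z-y)e^{iy}\vartheta(y/L)\,dy$$
*satisfies $|H_L(z)|\le C$ and $|H_L(z)-c_0e^{iz}|\le C(1+|z|)/L$.*

*Proof.* The distribution $\widehat{F_0}$ is homogeneous of degree $-p-1$, so it equals $c_0\xi^{-p-1}$ on $\xi>0$. If $c_0$ were zero, then $\widehat{F_0}$ would be supported at the origin, because $F_0$ is real. This would make $F_0$ a polynomial.

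Choose $\hat\vartheta\in C_c^\infty(-\frac12,\frac12)$ with $\vartheta(0)=1$. Then
$$H_L(z)=\frac{c_0}{2\pi}\int(1+\xi/L)^{-p-1}e^{i(1+\xi/L)z}\hat\vartheta(\xi)\,d\xi,$$
which implies both bounds. ∎

From now on, $U(t,a)$ denotes the solution of $\partial_tU=F(U)$ with $U(0,a)=a$, and $U_a=\partial_aU>0$.

**Proposition 1.** *Under Assumption 3, the functions $F(\Gamma^+(u_0))$ with $u_0\in B_{R/2}$ span a dense subspace of $X$.*

*Proof.* Let $\psi\in X^*\subset L^1(Q)$ annihilate all these functions. We show that $\psi=0$.

*Case (a).* Constant data give the solutions $U(t,a)$. By the implicit function theorem in $L^\infty(Q)$, the derivative of $\Gamma^+(a+\eta e_j)$ at $\eta=0$ is $U_ae^{-\kappa_jt}e_j$. Put
$$\mu(t)=e^{-\kappa_jt}\int_D\psi(t,x)e_j(x)\,dx.$$
Then $\int_0^TF'(U)U_a\,\mu\,dt=0$ for $|a|<R/2$. Integration from $a=0$ gives
$$\int_0^TF(U(t,a))\mu(t)\,dt=0,\qquad|a|<R/2.\tag{12}$$
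Since $j$ is arbitrary, it suffices to deduce $\mu=0$. By symmetry we may assume that $F$ is nonzero at arbitrarily small positive points.

Suppose first that $F$ has a zero in $(0,R/2)$. Then $Y'=F(Y)$ has a strictly monotone solution on $\mathbb R$ with values in $(0,R/2)$. The function $y=|Y'|$ is positive and integrable, and (12) gives
$$\int_0^Ty(\sigma+t)\mu(t)\,dt=0\tag{13}$$
for all $\sigma\in\mathbb R$. As $\hat y(0)\ne0$, the entire function $\hat\mu$ vanishes on an interval. Hence $\mu=0$.

Suppose next that $F$ has no zero in $(0,R/2)$. Then a nonconstant solution $Y$ tends to $0$ in one time direction. If necessary, we reverse time and replace $\mu(t)$ by $\mu(T-t)$. We obtain (13) for all $\sigma\ge0$, where $y=|Y'|$ is positive and integrable on $(0,\infty)$. Moreover $|y'/y|=|F'(Y)|\to0$. The Laplace transform $\tilde y$ therefore has abscissa of convergence $0$. Transforming (13) gives, for $\operatorname{Re}z>0$,
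$$\tilde y(z)\int_0^Te^{zt}\mu(t)\,dt=\int_0^Te^{zt}\mu(t)\int_0^te^{-z\sigma}y(\sigma)\,d\sigma\,dt.$$
If $\mu\ne0$, this represents $\tilde y$ as a quotient of entire functions. Since $\tilde y$ is bounded for $z>0$, it extends holomorphically to $0$. This contradicts Landau's theorem that the Laplace transform of a nonnegative function is singular at its abscissa of convergence [14, Chapter II].

*Case (b).* For bounded $w$, we have $\eta^{-p}F(\Gamma^+(\eta w))\to F_0(Sw)$ uniformly as $\eta\downarrow0$. Hence $\psi$ annihilates every $F_0(Sw)$. With $v_0=S1>0$, homogeneity gives
$$v_0^pH_L(Sw/v_0)=\int F_0\big(S(w-y)\big)e^{iy}\vartheta(y/L)\,dy.$$
By Lemma 3 and dominated convergence,
$$\int_Q\psi\,v_0^p\,e^{iSw/v_0}=0\quad\text{for all bounded real }w.$$
Define the continuous map $V=(Se_j/v_0)_j:Q\to\mathbb R^{\mathbb N}$. Every finite-dimensional marginal of the image of the measure $\psi v_0^p\,dt\,dx$ under $V$ has zero Fourier transform. The image measure is therefore zero.

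We check that $V$ is injective. If $V(t,x)=V(t',x')$ with $t\le t'$, then $e_j(x)=\beta e^{-\kappa_j(t'-t)}e_j(x')$ for all $j$ and some $\beta>0$. The eigenfunction expansion of $w\in C_c^\infty(D)$ converges in the domain of every power of $\mathcal L$, hence locally uniformly. Thus
$$w(x)=\beta\,\big(S(t'-t)w\big)(x').$$
If $t'>t$, this would bound $w(x)$ by a multiple of $\|w\|_{L^2}$, which is impossible. So $t=t'$, and then $x=x'$.

For compact $Z\subset Q$, the set $V(Z)$ is compact and has preimage $Z$. Hence $\int_Z\psi v_0^p=0$ for every such $Z$, and $\psi=0$. ∎

**Final step.** Given $h\in X$ and $\eta>0$, Proposition 1 provides a finite linear combination $h'$ of functions $F(\Gamma^+(u_0))$ with $\|h-h'\|\le\eta$. Lemma 2 gives
$$\|Eh\|\le C\eta+C_{h'}\epsilon^\theta.$$
Using finite nets, we conclude that $E\to0$ uniformly on compact subsets of $X$, uniformly over $\Psi\in\mathcal W_1(\epsilon)$. The sets
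$$\{P_\lambda h:h\in\mathcal V,\ |\lambda|\le C\},\qquad\{S_\lambda u_0:u_0\in B_1,\ |\lambda|\le C\}$$
are relatively compact. Since $\alpha K-\mathcal G_\lambda=EP_\lambda$ and $A-S_\lambda=-\lambda ES_\lambda+O(\epsilon^\theta)$, Theorem 1 (ii) follows. ∎

We also record that, for $u_0\in B_R$ and $|v|\le R$,
$$\Psi_{u_0}[v]-\Phi^\lambda_{u_0}[v]=EP_\lambda F_\lambda(v)-\lambda ES_\lambda u_0+O(\epsilon^\theta).\tag{14}$$

*Proof of Corollary 1.* By (4) and (5), the iterates $u^{(j)}$ with $j<J$ and the solutions $u_h$ lie in one compact subset of $X$. On this set, (14) tends to zero uniformly. In (i), contractivity bounds the accumulated error by $(1-\delta)^{-1}$ times the largest one-step error.

In (ii), (5) gives $u_h=\Phi^\lambda_{u_0}[u_h]+\mathcal G_\lambda h$. Hence $u_h-\Psi_{u_0}[u_h]-\alpha Kh$ tends to zero uniformly, and contractivity finishes the proof. ∎

## C Proof of Theorem 2

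We extend $E$ linearly to complex functions. For the upper bounds we estimate the two terms in (14). For the second term it is enough to prove
$$\|ES_\lambda e^{ik\cdot x}\|\le C\epsilon^\theta(1+|k|^2),\qquad k\in\mathbb Z^d.\tag{15}$$
Indeed, split $u_0\in B_R$ as $S(\tau)u_0+(I-S(\tau))u_0$ with $0<\tau\le1$. We apply (15) to the Fourier series of the first part, and (1) and (2) to the second. This gives
$$\|ES_\lambda u_0\|\le C\big(\epsilon^\theta\tau^{-1-d/2}+\tau^{1/q}\big).$$
Taking $\tau$ to be a small power of $\epsilon$ makes the right side a positive power of $\epsilon$.

**Step 1. Non-polynomial powers.** For $w\in B_1$ and small $\eta>0$,
$$F(\Gamma^+(\eta w))=\eta^pF(Sw)+O(\eta^{2p-1}).$$
By Lemma 2, $\|EF(Sw)\|\le C(\epsilon^\theta\eta^{-p}+\eta^{p-1})$. Optimizing $\eta$ and using homogeneity, we obtain, with a new $\theta$,
$$\|EF(Sw)\|\le C\epsilon^\theta\|w\|_{L^\infty}^p\quad\text{for all bounded real }w.$$

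Let $V(t,x)=e^{-t}(\cos x_1,\sin x_1,\dots,\cos x_d,\sin x_d)$. For $\xi\in\mathbb R^{2d}$ and $y\in\mathbb R$, the function $\xi\cdot V-y$ has the form $Sw$ with $\|w\|_{L^\infty}\le C(|\xi|+|y|)$. Lemma 3 gives
$$\|Ee^{i\xi\cdot V}\|\le C\epsilon^\theta L(L+|\xi|)^p+C(1+|\xi|)/L.$$
After choosing $L$ as a small power of $1/\epsilon$, we have $\|Ee^{i\xi\cdot V}\|\le C\epsilon^\theta(1+|\xi|)^p$.

The map $V$ is a smooth embedding of $[0,T]\times\mathbb T^d$. Every Lipschitz function $h$ on $Q$ is therefore of the form $\tilde h\circ V$, where $\tilde h$ has fixed compact support in $\mathbb R^{2d}$ and $\|\tilde h\|_{W^{1,\infty}}\le C\|h\|_{W^{1,\infty}}$. Mollifying $\tilde h$ at scale $\rho$ and applying Fourier inversion gives
$$\|Eh\|\le C\big(\rho+\epsilon^\theta\rho^{-2d-p}\big)\|h\|_{W^{1,\infty}}.$$
Optimizing $\rho$ yields $\|Eh\|\le C\epsilon^\theta\|h\|_{W^{1,\infty}}$, which implies (15).

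The formula $\mathcal G_\lambda h(t)=\int_0^te^{-\lambda\tau}S(\tau)h(t-\tau)\,d\tau$ shows that $P_\lambda$ is bounded on $W^{1,\infty}(Q)$. The first term of (14) is thus $O(\epsilon^\theta)$ for $v\in\mathcal V_0$. This proves (i).

**Step 2. The upper bound for polynomials.** Now $F(z)=\pm z^p$ with an integer $p\ge2$. Let $w=\cos k\cdot x$ or $\sin k\cdot x$. By Picard's iteration with complex data,
$$H(a,\eta)=EF(\Gamma^+(a+\eta w))$$
is holomorphic and bounded on a bidisc about $0$, with radius and bound independent of $k$. By Lemma 2, it is $O(\epsilon^\theta)$ at real points. We apply the two-constants theorem in each variable. With a smaller $\theta$, the same bound then holds on a smaller bidisc.

We have $\partial_\eta H(a,0)=E[(\partial_tU_a)Sw]$, where
$$U_a=\big(1\mp(p-1)a^{p-1}t\big)^{-p/(p-1)}=\sum_{j\ge0}b_ja^{j(p-1)}t^j,\qquad|b_j|\ge1.$$
Cauchy's estimates give $\|E[t^jSw]\|\le C_1^{j+1}\epsilon^\theta$ for all $j\ge0$. Consequently every entire function $\varphi$ satisfies
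$$\|E[\varphi(t)Se^{ik\cdot x}]\|\le C\epsilon^\theta\max_{|z|\le2C_1}|\varphi(z)|.$$
The choice $\varphi(t)=e^{-\lambda t}$ proves (15). For real $\xi$, the function $P_\lambda e^{i\xi t+ik\cdot x}$ corresponds to
$$\varphi(t)=e^{(|k|^2+i\xi)t}-\lambda e^{-\lambda t}\int_0^te^{(|k|^2+\lambda+i\xi)\tau}\,d\tau.$$
Therefore $\|EP_\lambda e^{i\xi t+ik\cdot x}\|\le C\epsilon^\theta e^{C(|k|^2+|\xi|)}$.

For $v\in\mathcal V_0$, the function $h=F_\lambda(v)$ has bounded $\partial_th$ and $\nabla_x^2h$. Extend it evenly and periodically in $t$. Convolution with Jackson kernels approximates it uniformly within $Cn^{-2}$ by a trigonometric polynomial with bounded coefficients and frequencies $|\xi|\le Cn^2$, $|k|\le Cn$. Thus
$$\|EP_\lambda h\|\le Cn^{-2}+\epsilon^\theta e^{Cn^2}.$$
Taking $n^2$ to be a small multiple of $\log(1/\epsilon)$ proves the upper bound in (ii).

**Final step. The lower bound for polynomials.** Let $J=[T/2,T]$ and $u=\Gamma^+(u_0)$ with $u_0\in B_R$. The operators $e^{z\Delta}$ are uniformly bounded on $L^\infty$ for $|\arg z|\le\pi/4$. Picard's iteration in complex time, started at $u(t_0)$, therefore converges on a sector with vertex $t_0$ and fixed radius. It follows that
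$$t\mapsto\int_DF(u(t,x))\,dx$$
extends holomorphically, with a uniform bound, to a fixed neighborhood of $J$. By Bernstein's theorem, it is within $Ce^{-cn}$ on $J$ of a polynomial of degree less than $n$.

By the Hobby–Rice theorem [15], there is a function $\psi_n:J\to\{\pm1\}$ with at most $n$ sign changes that is orthogonal to these polynomials. Extend it by zero. Let $E_nh$ be the constant function $c_1\int_Q\psi_n(t)h$, where $c_1$ is chosen so that $\|E_n\|=T$. This constant does not depend on $n$. Define
$$\Psi_{u_0}[v]=Su_0+(\mathcal G+E_n)\tilde F(v),$$
where $\tilde F=F$ on $[-2R,2R]$, extended by constants. By (3), this is a layer after normalization. We have $\|u-\Psi_{u_0}[u]\|=\|E_nF(u)\|\le Ce^{-cn}$. Hence $\Psi\in\mathcal W_1(\epsilon/2)$ for some $n\le C\log(1/\epsilon)$.

Let $Z$ consist of the endpoints of $J$ and the sign changes of $\psi_n$. Put
$$v(t)=R/2+\min\{1,R/2\}\,\psi_n(t)\operatorname{dist}(t,Z).$$
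Then $v\in\mathcal V_0$ takes values in $[R/4,R]$, where $F'$ has constant sign and is bounded away from zero. Since $\int\psi_n=0$,
$$\|E_nF(v)\|\ge c\int_J\operatorname{dist}(t,Z)\,dt\ge c/n.$$

Suppose that $\Psi$ is within $\sigma$ of some $\Phi^\lambda$ on $B_R\times\mathcal V_0$. Testing with the datum $u_0=R$ and the zero state gives $\|R(1-e^{-\lambda t})\|\le\sigma$. So either $\sigma\ge c$, or $|\lambda|\le C\sigma$. In the latter case $\Phi^\lambda$ is within $C\sigma$ of $\Phi$, and therefore $\|E_nF(v)\|\le C\sigma$. In both cases $\sigma\ge c/n$, as required.

Finally, the replacement described in Remark 2 changes $\Psi$ arbitrarily little on $\mathcal V_0$ and on the solutions. This gives the assertion for finite-rank ReLU layers. ∎

## D Proof of Theorem 3

We show that every integral identity without derivatives that holds for all solutions comes from the weak formulation of (P). The adjoint $\mathcal G^*$ is the backward Duhamel operator. It is injective and has norm at most $T$ on $L^1(Q)$.

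**Step 1. Products of gradients.**

**Lemma 4.** *Let $d\ge2$ and $\Theta\in L^1(Q)$. If $\int_Q\Theta|\nabla Sw|^2=0$ for every real trigonometric polynomial $w$, then $\Theta=0$.*

*Proof.* Put $\Theta_\nu(t)=\int\Theta(t,x)e^{i\nu\cdot x}dx$. Polarization gives
$$(k\cdot l)\int_0^T\Theta_{k+l}(t)e^{-(|k|^2+|l|^2)t}\,dt=0,\qquad k,l\in\mathbb Z^d.$$
Fix $\nu=k+l$ and write $j=k-l$. Then $\Theta_\nu$ is orthogonal to $e^{-(|\nu|^2+|j|^2)t/2}$ for all $j\in\nu+2\mathbb Z^d$ with $|j|\ne|\nu|$.

Take $j_i=\nu_i$ for $i\ge3$. By Fermat's theorem, each prime $\mathfrak p\equiv1\pmod4$ is a sum of two squares of opposite parity. Then $2\mathfrak p$ is a sum of two odd squares, and $4\mathfrak p$ is a sum of two even squares. Whatever the parities of $\nu_1,\nu_2$, the quantity $j_1^2+j_2^2$ takes all values in one of these three sequences.

By Dirichlet's theorem, $\sum1/\mathfrak p=\infty$. The reciprocals of the distinct exponents thus have a divergent sum, and Müntz's theorem gives $\Theta_\nu=0$. ∎

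**Step 2. Classification of integral identities.**

**Lemma 5.** *Let $g$ be measurable on $Q\times[-2R,2R]$, with $g(\cdot,0)=0$ and $|g(\cdot,z)-g(\cdot,z')|\le\gamma|z-z'|$ for some $\gamma\in L^1(Q)$. Suppose that*
$$\int_Qg\big(t,x,\Gamma^+(u_0)\big)=\ell(u_0),\qquad u_0\in B_R,$$
*where $\ell$ is linear. Then there is $\psi\in L^1(Q)$ such that*
$$g(\cdot,z)=z\psi-F(z)\,\mathcal G^*\psi,\qquad|z|\le R/2.$$

*Proof.* Let $w$ be a real trigonometric polynomial, $v=Sw$, and $\beta(t,a)=U_{aa}/U_a$. Then $\beta(0,a)=0$ and $\partial_t\beta=F''(U)U_a$.

The map $(a,\eta)\mapsto\Gamma^+(a+\eta w)$ is of class $C^2$ with values in $L^\infty(Q)$. Its first two derivatives in $\eta$ at $0$ are $U_av$ and $U_a\mathcal G[(\partial_t\beta)v^2]$. From $(\partial_t-\Delta)v^2=-2|\nabla v|^2$ we obtain
$$v^2=S(w^2)-2\mathcal G|\nabla v|^2,\qquad\mathcal G[(\partial_t\beta)v^2]=\beta v^2+2\mathcal G[\beta|\nabla v|^2].\tag{16}$$
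Thus, with $z_2=\mathcal G[\beta|\nabla v|^2]$,
$$\Gamma^+(a+\eta w)=U\big(t,a+\eta v+\eta^2z_2\big)+o(\eta^2),$$
uniformly on $Q$ and locally uniformly in $a\in(-R,R)$.

Set $\tilde g(t,x,a)=g(t,x,U(t,a))$ and $\Xi=\partial_a\tilde g$, so that $|\Xi|\le C\gamma$. For $\vartheta\in C_c^\infty(-R,R)$ and almost every $(t,x)$,
$$\int\vartheta(a)\,\tilde g(a+\eta v+\eta^2z_2)\,da=\int\vartheta\tilde g\,da+\eta v\int\vartheta\Xi\,da+\eta^2\int\Big(\vartheta z_2-\frac12\vartheta'v^2\Big)\Xi\,da+o(\eta^2).$$
To justify this, substitute $a'=a+\eta v$, expand $\vartheta(a'-\eta v)$, and use the almost everywhere differentiability of $\tilde g$ for the remaining shift of order $\eta^2$. The remainder is bounded by a multiple of $\gamma\eta^2$, so the expansion can be integrated over $Q$.

Since $\ell(a+\eta w)$ is affine in $\eta$, the first-order terms give
$$\int\vartheta\int_Q\Xi\,Sw\,da=\ell(w)\int\vartheta\,da.$$
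Replacing $(\vartheta,w)$ by $(\vartheta',w^2)$ shows that $\int\vartheta'\int_Q\Xi\,S(w^2)\,da=0$. Put $\varphi=\mathcal G^*\Xi$. By this identity and (16), the vanishing of the second-order term reads
$$\int_Q\Big(\int(\vartheta'+\beta\vartheta)\varphi\,da\Big)|\nabla v|^2=0.$$
By Lemma 4, $\partial_a\varphi=\beta\varphi$ in the sense of distributions. Hence $\phi=\varphi/U_a$ does not depend on $a$.

Since $\partial_tU_a=F'(U)U_a$ and $\Xi=U_a\,\partial_zg(\cdot,U)$, the product rule gives, for almost every $a$,
$$\phi=\mathcal G^*\big[\partial_zg(\cdot,U)+F'(U)\phi\big].$$
By injectivity, the bracket is a function $\psi$ independent of $a$, and $\phi=\mathcal G^*\psi$.

By (3), $U(t,a)$ has the sign of $a$, and $|U(t,a)|\ge e^{-1/2}|a|$. So the image of $(-R,R)$ under $U(t,\cdot)$ contains $[-R/2,R/2]$. Therefore $\partial_zg=\psi-F'(z)\mathcal G^*\psi$ almost everywhere on $Q\times[-R/2,R/2]$. Integration in $z$ proves the lemma. ∎

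**Final step. Compactness.** For a function $k$ on $\mathbb R$, let $\bar k=(k(R/2)-k(-R/2))/R$. Define
$$P=\Big(I-\sum_j\bar f_jK_j\Big)(I-\bar F\mathcal G)^{-1}.$$
Neumann series give $\|P\|+\|P^{-1}\|\le C$. Write
$$\mathcal D(u_0,v)=v-\Psi_{u_0}[v]-P\big(v-\Phi_{u_0}[v]\big).$$
For $\zeta$ in the unit ball of $X^*$ and $|v|\le2R$,
$$\langle\zeta,\mathcal D(u_0,v)\rangle=\int_Qg(t,x,v)-\ell(u_0)+O(\epsilon),\tag{17}$$
where $\ell(u_0)=\langle\zeta,(A-PS)u_0\rangle$ and
$$g(\cdot,z)=z(I-P)^*\zeta-\sum_jf_j(z)K_j^*\zeta+F(z)(P\mathcal G)^*\zeta.$$
We have $g(\cdot,0)=0$, and the definition of $P$ gives $g(\cdot,R/2)=g(\cdot,-R/2)$. Moreover, $g$ is Lipschitz in $z$ with a constant $\gamma(t,x)$ satisfying $\|\gamma\|_{X^*}\le C$, independently of $m$. Applying (17) to solutions gives
$$\int_Qg\big(t,x,\Gamma^+(u_0)\big)=\ell(u_0)+O(\epsilon),\qquad u_0\in B_R.\tag{18}$$

Suppose the theorem fails. Then there are layers with errors $\epsilon_n\to0$, data $u_0^n\in B_R$, states $v^n\in\mathcal V$ and functionals $\zeta_n$ for which (17) stays bounded away from zero. Let $g_n,\gamma_n,\ell_n$ be the corresponding objects.

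Since $X^*$ is reflexive, we may assume that $\gamma_n$ converges weakly, and that $g_n(\cdot,z)$ converges weakly for all $z$ in a countable dense set containing $0$ and $\pm R/2$. The Lipschitz inequalities pass to the limit and define a function $g_\infty$ with the regularity required in Lemma 5. The functionals $v\mapsto\int_Qg_n(t,x,v)$ are uniformly Lipschitz on $\{|v|\le2R\}\subset X$, and they converge on a dense set of simple functions. They therefore converge to $v\mapsto\int_Qg_\infty(t,x,v)$ uniformly on compact sets.

By (18), $\ell_n$ converges pointwise to a linear functional, and Lemma 5 applies to $g_\infty$. The identity $g_\infty(\cdot,R/2)=g_\infty(\cdot,-R/2)$ becomes $\psi=\bar F\mathcal G^*\psi$. By (3), $\psi=0$. Thus $g_\infty=0$ for $|z|\le R/2$.

It follows that $\int_Qg_n(t,x,v^n)\to0$. The functions $\Gamma^+(u_0^n/4)$ are bounded by $R/2$ and lie in a compact set. Hence (18) also gives $\ell_n(u_0^n)=4\ell_n(u_0^n/4)\to0$. So (17) tends to zero, a contradiction. ∎
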